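# DIRECTION-INDEPENDENT LOWER BOUNDS FOR DAMPED LARGE-UPDATE INTERIOR POINT ALGORITHMS FOR $P_*(\kappa)$ LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far a change of search direction can improve the large-update algorithm of Cho and Cho, whose kernel function grows like $t^{1+p}$, $0\le p\le1$. Let the threshold be $n$, the update parameter fixed, $\kappa\le2^{n/4}$, and $\ell=\sqrt{1+4\kappa}\,n^{1/(1+p)}$. With arbitrary feasible directions, the worst-case number of steps needed after one update is $\Theta(\ell/\sqrt n)$ if the barrier function stays $O(n)$ along each step, and $\Theta(\ell)$ for descent steps of bounded local norm. It is $\Omega(\ell^2/n)$ if the decrease is certified by exponential convexity, which for a fixed kernel is sharp up to logarithmic factors. The steps of Cho and Cho have all three properties. For such steps neither the exponent $1/(1+p)$ nor the linear dependence on $\kappa$ can be lowered. The upper bounds count steps, not the work of finding them.

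## 1. Introduction

In this paper we prove lower bounds for large-update interior point methods (IPMs) applied to the linear complementarity problem (LCP)

$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0,\tag{1}$$

where $M\in\mathbf R^{n\times n}$ is a $P_*(\kappa)$ matrix.

Peng et al. ([13]) and Bai et al. ([3]) improved the complexity of large-update methods by deriving new search directions from kernel functions. Lesaja and Roos ([9]) gave a unified analysis for $P_*(\kappa)$ LCPs. Cho and Cho ([4]) used the kernel

$$\psi(t)=\frac{t^{1+p}-1}{1+p}+r\big(e^{t^{-1/r}-1}-1\big),\qquad 0\le p\le1,\quad 0<r\le1,\tag{2}$$

and obtained $O\big((1+2\kappa)r^{-1}n^{1/(1+p)}(\log n)^{1+r}\big)$ inner iterations per update. Recently Ma et al. ([10]) showed, by a different analysis, that $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps reduce the gap by a constant factor.

The closest lower bounds known to us concern linear optimization (LO). Todd and Ye ([14]) proved an $\Omega(n^{1/3})$ bound for long-step methods with classical directions. Deza et al. ([5]) and Allamigeon et al. ([1]) constructed central paths with many turns, and [2] studies the least number of segments that traverse a wide neighborhood. Nesterov and Todd ([12]) bounded the number of short steps by a Riemannian length. We borrow the ideas of counting segments and measuring length. These works involve neither $\kappa$ nor the growth of a kernel.

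We keep the barrier function of [4] and allow any search direction, chosen with full knowledge of the problem. The steps must then be restricted, since otherwise one step reaches the new center. We consider three properties of the steps in [4], made precise in Definition 2. A step is *confined* if the barrier function stays $O(n)$ along it. It is *short* if it is a descent step of bounded local norm. It is *certified* if its descent follows from exponential convexity, as in [3], [4], [9] and [13].

Put
$$\omega:=\sqrt{1+4\kappa},\qquad \ell:=\omega\,n^{1/(1+p)}.$$
For threshold $\tau=n$, a fixed update parameter, $n\ge32$ and $\kappa\le2^{n/4}$, we obtain the following worst-case numbers of steps for one update, up to constant factors.

| steps | necessary | sufficient |
|---|---|---|
| confined | $\ell/\sqrt n$ | $\ell/\sqrt n$ |
| short | $\ell$ | $\ell$ |
| certified | $\ell^2/n$ | $r^{-2}(\ell^2/n)\log^3n$ |
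| short and certified | $\ell+\ell^2/n$ | $r^{-2}(\ell+\ell^2/n+\omega^2\log^2n)$ |

Up to powers of $\log n$ and $1/r$, the bound of [4] is $\omega\ell$. To the same precision, the best short and certified steps therefore save exactly the factor $\min\{\omega,n^{p/(1+p)}\}$. They save nothing when $\kappa$ is bounded or $p=0$.

We also treat complete runs from an exact center. Under the restrictions on $L=\log(n\mu_0/\epsilon)$ and $\kappa$ in Theorem 4.2, they need $\Omega(\sqrt\kappa L)$ confined steps, $\Omega(\sqrt{\kappa n}L)$ short steps, or $\Omega(\kappa L)$ certified steps.

Section 2 describes the algorithms covered. Section 3 introduces the hard problems, Section 4 proves the lower bounds, and Section 5 proves the upper bounds.

Products, quotients and functions of vectors are taken componentwise. We write $\mathbf e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on the numbers $\theta$ and $\Gamma$ fixed below.

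## 2. Preliminaries

**Definition 1.** ([8]) A matrix $M$ is a $P_*(\kappa)$ matrix if, for all $\xi\in\mathbf R^n$,
$$\xi^TM\xi+4\kappa\sum_i\max\{\xi_i[M\xi]_i,0\}\ge0 .$$

Let $\mathcal F:=\{z=(x,s)>0: s=Mx+q\}$. For $z\in\mathcal F$ and $\mu>0$ put
$$v:=\sqrt{xs/\mu},\qquad\lambda:=\tfrac12\log(x/s),\qquad\text{so that}\quad x=\sqrt\mu\,ve^{\lambda},\quad s=\sqrt\mu\,ve^{-\lambda}.$$
For a second point $z'$ and the same $\mu$ we write $\Delta v=v'-v$, $\Delta\lambda=\lambda'-\lambda$, and so on. The *length* of a polygonal path in $\mathcal F$ is the sum of $\|\Delta\lambda\|$ over its segments.

**Lemma 2.1.** ([8, Chapter 4]) *If $M$ is a $P_*(\kappa)$ matrix and $\mathcal F\ne\emptyset$, then for each $\mu>0$ every positive vector $v$ belongs to exactly one point of $\mathcal F$.*

The point with $v=\mathbf e$ is the $\mu$-center. Let $\Psi(v):=\sum_i\psi(v_i)$ with $\psi$ as in (2). The function $\psi$ is strictly convex with minimum $\psi(1)=0$. Its inverse on $[1,\infty)$, denoted by $\varrho$, satisfies $\varrho(n)\ge n^{1/(1+p)}$ ([4, Lemma 3.5]).

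We fix $\theta\in(0,1)$ and $\Gamma\ge4/(1-\theta)$, and put $G:=8(\Gamma+2)$.

**Generic Algorithm with Arbitrary Directions**

```
Input: ε > 0, μ = μ₀ > 0, and z in F with Ψ(v) ≤ n.
while nμ ≥ ε do
   μ := (1 − θ)μ;
   while Ψ(v) > n do
      choose z' in F;  z := z';        (one step)
```

By [4, Theorem 3.4], $\Psi(v)\le3n/(1-\theta)\le(\Gamma-1)n$ after each update.

**Definition 2.** A step from $z$ to $z'$ is

(a) *confined* if $\Psi\le\Gamma n$ on the whole segment $[z,z']$;

(b) *short* if $\Psi(v')\le\Psi(v)$, $\|\log(x'/x)\|\le1$ and $\|\log(s'/s)\|\le1$;

(c) *certified* if $\widehat\Psi(z,z'):=\frac12\big(\Psi(vx'/x)+\Psi(vs'/s)\big)\le\Psi(v)$.

**Lemma 2.2.** *Let $\phi(\nu):=\psi(e^\nu)$, $t>0$ and $w=t^{-1/r}$. Then*

*(i) $t+1/t\le\psi(t)+2$, $\ t^{1+p}\le2\psi(t)+3$, and $re^{w-1}\le\psi(t)+2$;*

*(ii) $t\psi'(t)=t^{1+p}-we^{w-1}$, and $\psi'(t)\le t$;*

*(iii) $\phi''(\log t)=(1+p)t^{1+p}+r^{-1}w(1+w)e^{w-1}\ge1$.*

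*Proof.* By Bernoulli's inequality the first term of (2) is at least $t-1$, and the second is at least $r(w-1)\ge1/t-1$. In particular both are at least $-1$, and (i) follows. The identities follow by differentiation. For the two remaining inequalities, consider $t\le1$ and $t\ge1$ separately. □

Since $vx'/x=v'e^{\Delta\lambda}$ and $vs'/s=v'e^{-\Delta\lambda}$, Taylor's theorem gives

$$\widehat\Psi(z,z')=\Psi(v')+\tfrac12\sum_i\phi''(\zeta_i)(\Delta\lambda_i)^2,\qquad|\zeta_i-\log v_i'|\le|\Delta\lambda_i|.\tag{3}$$

**Lemma 2.3.** *(i) A short step has $\|\Delta\lambda\|\le1$ and $\|\log(v'/v)\|\le1$.*

*(ii) A certified step has $\Psi(v)-\Psi(v')\ge\frac12\|\Delta\lambda\|^2$, and $\Psi\le\Psi(v)$ on its segment.*

*(iii) If every step of a run is confined, short or certified, then every point of every segment satisfies, for the current $\mu$,*
$$\sum_i(v_i+1/v_i)\le Gn,\qquad\sum_iv_i^{1+p}\le2Gn.\tag{4}$$

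*Proof.* Part (i) is the triangle inequality. By (3) and Lemma 2.2 (iii), $\widehat\Psi(z,z')\ge\Psi(v')+\frac12\|\Delta\lambda\|^2$. Thus $\widehat\Psi(z,\cdot)$ is a convex majorant of $\Psi$ that equals $\Psi(v)$ at $z$, and (ii) follows.

For (iii), all iterates have $\Psi\le\Gamma n$, and so do all points of confined or certified steps. Along a short step each $v_i$ stays within a factor $e$ of its initial value. Now apply Lemma 2.2 (i) and $e^2<8$. □

*Remark 1.* The default step $\tilde\alpha$ of [4] has all three properties. In the notation of that paper, $\widehat\Psi-\Psi(v)=f_1(\tilde\alpha)$, and Lemmas 4.4–4.7 there give $f_1'\le0$ on $[0,\tilde\alpha]$. So the step is certified, hence confined. Also $v_{\min}\ge\rho(a\delta)$, so (17) and (18) there give $\tilde\alpha\le v_{\min}/(6(1+2\kappa)\delta)$. By Lemma 4.2 there, $\|x'/x-\mathbf e\|$ and $\|s'/s-\mathbf e\|$ are at most $1/3$. Hence the step is short.

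## 3. A new class of problems

Split $\{1,\dots,n\}$ into consecutive blocks $B_0,\dots,B_J$ of sizes $m_0,\dots,m_J\ge1$. Given $\alpha_k\in[0,1]$ and $\beta_k\in\mathbf R$, define affine functions of $x$ by
$$y=h_0:=\frac{\omega}{\sqrt{m_0}}\sum_{i\in B_0}x_i,\qquad s_i:=x_i\quad(i\in B_0),$$
and, for $k=1,\dots,J$,
$$u_k:=(1-\alpha_k)h_{k-1}-\alpha_ky-\beta_k,\qquad s_i:=x_i-\frac{u_k}{\sqrt{m_k}}\quad(i\in B_k),\qquad h_k:=\frac1{\sqrt{m_k}}\sum_{i\in B_k}(x_i+s_i).$$

This defines $s=Mx+q$ with $M$ unit lower triangular, so $\mathcal F\neq\emptyset$. We call it a *folding problem*. For blocks of size one and $\alpha_k=0$, the part of $M$ outside $B_0$ is Murty's matrix ([11]) up to signs. The repetition of variables recalls the redundant constraints of [5]. Here it prevents an algorithm from smoothing out a fold by enlarging a few components of $v$.

**Lemma 3.1.** *If $\sum_k\alpha_k\le3$, then $M$ is a $P_*(\kappa)$ matrix.*

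*Proof.* Set all $\beta_k=0$, so that $s=Mx$, and let $x\in\mathbf R^n$. By convexity $u_k^2\le h_{k-1}^2+\alpha_ky^2$. Hence, by the Cauchy–Schwarz inequality,
$$4\sum_{i\in B_k}x_is_i=\sum_{i\in B_k}(x_i+s_i)^2-u_k^2\ge h_k^2-h_{k-1}^2-\alpha_ky^2 .$$
Summing over $k$ gives
$$\sum_{i\notin B_0}x_is_i\ge-y^2\ge-(1+4\kappa)\sum_{i\in B_0}x_is_i .$$
Since $x_is_i\ge0$ on $B_0$, the lemma follows. □

On $\mathcal F$ we have $x_i+s_i=(u_k^2/m_k+4\mu v_i^2)^{1/2}$ for $i\in B_k$. Therefore

$$0\le h_k-|u_k|=\sqrt{\frac\mu{m_k}}\sum_{i\in B_k}\Big(\sqrt{U_k^2+4v_i^2}-U_k\Big),\qquad U_k:=\frac{|u_k|}{\sqrt{m_k\mu}}.\tag{5}$$

We say that a function $u$ makes *$S$ swings of size $A$* on a path if there are $S+1$ successive points at which $u/y$ is alternately at least $A$ and at most $-A$, starting with either sign.

**Lemma 3.2.** *Let $n\ge32$, $0<A\le1$ and $320G/A\le Y\le2^{n/4}$. Suppose we are given blocks $B_0,\dots,B_N$ with at most $n/2+1$ indices in all, numbers $\beta_1,\dots,\beta_{N+1}$, and $\alpha_1=\dots=\alpha_{N+1}=0$. These data can be completed to a $P_*(\kappa)$ folding problem with the following property.*

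*Let a polygonal path in $\mathcal F$ have an initial part on which $u_{N+1}$ makes $S$ swings of size $A$. Suppose each point of this part satisfies*
$$\sum_iv_i\le Gn,\qquad y\ge Y\sqrt{n\mu}\tag{6}$$
*for some $\mu$, which may depend on the point. Then the path has at least $S':=SAY/(640G)$ segments and length at least $S'\sqrt n/2$.*

*Proof.* Let $K\ge0$ be the largest integer with $2^K\le AY/(320G)$. Then $K\le n/4$ and $2^KS\ge S'$. We append $K+1$ blocks, and write $\hat u_k,\hat h_k,\hat m_k,\hat\alpha_k,\hat\beta_k$ for the quantities with index $N+1+k$.

Take $\hat m_k=\lceil2^{k-K}n/16\rceil$ for $0\le k<K$. These blocks use at most $n/16+K$ indices. The last block takes all remaining indices, so $\hat m_K\ge3n/16-1\ge n/16$. Put $A_0=A$ and, for $0\le k<K$,
$$\eta_k=\frac{2^{(k-K)/2}}{10},\qquad\hat\alpha_{k+1}=\frac{A_k}{2+A_k},\qquad\hat\beta_{k+1}=0,\qquad A_{k+1}=(1-2\eta_k)\hat\alpha_{k+1}.$$
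Since $A_k\le2^{-k}$, Lemma 3.1 applies. Moreover
$$1+\frac1{A_{k+1}}\le\frac{2}{1-2\eta_k}\Big(1+\frac1{A_k}\Big),\qquad\prod_k(1-2\eta_k)\ge1-2\sum_k\eta_k\ge\frac12 .$$
Hence $A_k\ge2^{-k-2}A$, and (6) gives
$$A_ky\ge80G\,2^{K-k}\sqrt{n\mu}.\tag{7}$$

We claim that $\hat u_k$ makes $2^kS$ swings of size $A_k$. This holds for $k=0$. Assume it for some $k<K$, and note that
$$\hat u_{k+1}=\hat\alpha_{k+1}\big(2\hat h_k/A_k-y\big).$$
At both ends of a swing of $\hat u_k$ we have $\hat h_k\ge|\hat u_k|\ge A_ky$, so $\hat u_{k+1}\ge A_{k+1}y$. Between them lies a zero of $\hat u_k$. There (5), (6) and (7) give
$$\hat h_k\le2Gn\sqrt{\mu/\hat m_k}\le8G\,2^{(K-k)/2}\sqrt{n\mu}\le\eta_kA_ky,$$
so $\hat u_{k+1}\le-A_{k+1}y$. Each swing thus produces two, which proves the claim.

The affine function $\hat u_K$ is monotone on each segment, so there are at least $2^KS$ segments.

For the length, let $m=\hat m_K$ and $\Lambda=m^{-1/2}\sum\lambda_i$, summed over the last block. In that block
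$$\sinh\lambda_i=\frac{\hat u_K}{2v_i\sqrt{m\mu}},$$
so every $\lambda_i$ has the sign of $\hat u_K$. At least half of its indices have $v_i\le2Gn/m$. At an end of a swing, (7) gives $|\sinh\lambda_i|\ge20\sqrt{m/n}\ge5$ for these indices, so $|\lambda_i|\ge2$. Thus $|\Lambda|\ge\sqrt m\ge\sqrt n/4$ there, and $\Lambda$ changes by at least $\sqrt n/2$ in each swing.

On a segment each $x_i/s_i$ is linear-fractional, so each $\lambda_i$ is monotone. The variation of $\Lambda$ on that segment is therefore at most $\|\Delta\lambda\|$. Summing over the segments finishes the proof. □

## 4. Complexity result

**Theorem 4.1.** *Let $n\ge32$, $0\le\kappa\le2^{n/4}$, $0\le p\le1$ and $0<r\le1$. There are a $P_*(\kappa)$ LCP and a starting point with $\Psi(v)\le n$ for which the first outer iteration takes*

*(i) $\Omega(\ell/\sqrt n)$ steps if all steps are confined;*

*(ii) $\Omega(\ell)$ steps if all steps are short;*

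*(iii) $\Omega(\ell^2/n)$ steps if all steps are certified.*

*Proof.* Put $A=(1-\sqrt{1-\theta})/2$ and $Y=\ell/\sqrt n$. Then $Y^2\le5n2^{n/4}\le2^{n/2}$. Take $\mu_0=1/(1-\theta)$, so that $\mu=1$ after the update.

Suppose first that $Y\ge320G/A$. Let $y_1=\omega\varrho(n)$ and $y_0=y_1/\sqrt{1-\theta}$. Apply Lemma 3.2 with $N=0$, $m_0=1$ and $\beta_1=(y_0+y_1)/2$. Start at the point with $v=(\varrho(n),1,\dots,1)$ for $\mu_0$, where $\Psi=n$ and $y=y_0$.

After the update $y=\omega v_1$, and the inner loop can end only when $y\le y_1$. Consider the path up to the first point with $y=y_1$. On this part $u_1=y-\beta_1$ goes from $Ay_0$ to $-Ay_0$, which is a swing of size $A$. Also $y\ge y_1\ge\ell=Y\sqrt n$, so (6) holds by Lemma 2.3 (iii). Hence the path has $\Omega(\ell/\sqrt n)$ segments and length $\mathcal L=\Omega(\ell)$.

This proves (i), and (ii) follows from Lemma 2.3 (i). If the path consists of $T$ certified steps, then Lemma 2.3 (ii) and the Cauchy–Schwarz inequality give
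$$\Gamma n\ge\tfrac12\sum\|\Delta\lambda\|^2\ge\frac{\mathcal L^2}{2T},\tag{8}$$
which proves (iii).

Now suppose that $Y<320G/A$, so that $\ell=O(\sqrt n)$. Take the identity matrix, $q=0$ and $v=\varrho(1)\mathbf e$. After the update $\Psi>n$, so at least one step is needed. This gives (i) and (iii). When $\Psi\le n$ again, Jensen's inequality shows that the arithmetic mean of the $v_i$, and hence their geometric mean, is at most $\varrho(1)$. So $\sum_i\log v_i$ has dropped by at least $\frac n2\log\frac1{1-\theta}$. A short step changes this sum by at most $\sqrt n$, which gives (ii). □

Next we repeat the effect at every scale of $\mu$, starting on the central path.

**Theorem 4.2.** *There is a constant $C=C(\theta,\Gamma)$ with the following property. Let $0\le p\le1$, $0<r\le1$, $n\ge32$, and*
$$C\le L\le n/4,\qquad CL^{(1-p)/(1+p)}\le\kappa\le2^{n/4}.$$
*Then there are a $P_*(\kappa)$ LCP and $\mu_0>0$ such that every run from the $\mu_0$-center with $\log(n\mu_0/\epsilon)=L$ takes $\Omega(\omega L)$ steps if all are confined, $\Omega(\omega\sqrt nL)$ steps if all are short, and $\Omega(\omega^2L)$ steps if all are certified.*

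*Proof.* Let $N=\lfloor\log_3(e^{L/2}/(2G))\rfloor$. For large $C$ we have $2\le N\le L$ and $N-1=\Omega(L)$. Take
$$m_0=\lceil n/4\rceil,\qquad m_1=\dots=m_N=m:=\lfloor n/(4N)\rfloor\ge n/(8L),$$
$$u_1=y-3,\qquad u_{k+1}=h_k-2\cdot3^k\quad(1\le k<N),\qquad u_{N+1}=h_N-3^N/2 .$$
Complete the problem by Lemma 3.2 with $A=1/8$ and $Y=\omega/(8G)$, which is allowed for large $C$. Choose $\mu_0$ so that $\omega\sqrt{m_0\mu_0}=3^N$.

We have $y=\omega\sqrt{m_0\mu}\,\bar v$, where $\bar v$ is the mean of the $v_i$ over $B_0$. By (4) and the inequality of the arithmetic and harmonic means, $1/(4G)\le\bar v\le4G$. So (6) holds on the whole path. Initially $y=3^N$, and at the end $y\le4Ge^{-L/2}3^N\le2$. The path therefore passes successively through points with $y=2\cdot3^j$, for $j=N-1,\dots,0$.

Fix such a point. Let $u_k^*$ be the values given by the same recursion when each $h_k$ is replaced by $|u_k^*|$. By induction,
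$$u_k^*=y-3^k\quad(k\le j+1),\qquad u_k^*=-\tfrac12\big(3^k+(-1)^{k-j}3^j\big)\quad(j+1\le k\le N).$$
Thus $|u_k^*|\ge y/2$ for $k\le N$, and $u_{N+1}^*=(-1)^{N-j}y/4$.

We claim that $|u_k-u_k^*|\le y/8$ for all $k\le N+1$. This is clear for $k=1$. Suppose it holds up to some $k\le N$. Then for $l\le k$,
$$U_l\ge U:=\frac y{4\sqrt{m\mu}}\ge\frac Y4\sqrt{\frac nm},$$
and so
$$\sqrt{U_l^2+4v_i^2}-U_l\le\min\{2v_i,\,2v_i^2/U\}\le2v_i^{1+p}U^{-p}.$$
Using (5), (4) and $\sqrt{\mu/m}=y/(4mU)$, we obtain
$$|u_{k+1}-u_{k+1}^*|\le\sum_{l=1}^{k}(h_l-|u_l|)\le\frac{Gn}{m}U^{-1-p}y\le G\left(\frac{16(8L)^{(1-p)/(1+p)}}{Y^2}\right)^{(1+p)/2}y .$$
For large $C$ the expression in parentheses is at most $(8G)^{-2}$, and the claim follows.

Hence $u_{N+1}$ makes $N-1$ swings of size $1/8$. By Lemma 3.2 the path has $\Omega(\omega L)$ segments and length $\Omega(\omega\sqrt nL)$. This gives the first two bounds. There are at most $L/\theta+1$ outer iterations, so (8) holds with left side $\Gamma n(L/\theta+1)$. This gives the third. □

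The estimates for the number of segments and the length used the kernel only through (4). They therefore apply to the usual wide neighborhood as well.

**Corollary 4.3.** *Let $0<\gamma<1$, and let all constants depend only on $\gamma$. For $n\ge32$, $C\le L\le n/4$ and $C\le\kappa\le2^{n/4}$, there are a $P_*(\kappa)$ LCP and a point of its central path with the following property. Every polygonal path from that point which stays in $\{z\in\mathcal F:xs\ge\gamma(x^Ts/n)\mathbf e\}$ and divides $x^Ts$ by at least $e^L$ has $\Omega(\sqrt\kappa L)$ segments and length $\Omega(\sqrt{\kappa n}L)$.*

*Proof.* With $\mu=x^Ts/n$, condition (4) holds for $p=1$ and $G=1+\gamma^{-1/2}$. Repeat the preceding proof with this $G$. □

In particular, no method whose segments stay in such a neighborhood can lower the exponent $1/2$ of $\kappa$ obtained in [10] while remaining polynomial in $n$ and $L$.

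## 5. Sharpness of the bounds

We construct steps by prescribing $v'$ and using Lemma 2.1, as in target-following methods ([7]). The first lemma is a two-point version of the standard estimate for Newton directions ([4, Lemma 4.2]).

For $z,z'\in\mathcal F$, let $v(t)$ and $\lambda(t)$ belong to the point $(1-t)z+tz'$. Put
$$\bar v(t):=(1-t)v+tv',\qquad b_i:=2\sqrt{v_iv_i'}\,\sinh(|\Delta\lambda_i|/2).$$

**Lemma 5.1.** *If $M$ is a $P_*(\kappa)$ matrix, then*

*(i) $\|b\|\le\omega\|\Delta v\|$, and $v_i(t)^2=\bar v_i(t)^2+t(1-t)b_i^2$;*

*(ii) $\Psi(v(t))\le\Psi(\bar v(t))+\omega^2\|\Delta v\|^2/8$;*

*(iii) the step is short if $\Psi(v')\le\Psi(v)$ and, for some $a>0$, $v,v'\ge a\mathbf e$ and $\omega\|\Delta v\|\le a/2$.*

*Proof.* We have $(x_is_i'+x_i's_i)/\mu=2v_iv_i'+b_i^2$. This gives the formula for $v_i(t)^2$, and also
$$\Delta x_i\Delta s_i/\mu=(\Delta v_i)^2-b_i^2.$$
Definition 1 with $\xi=\Delta x$ now yields $\|b\|^2\le(1+4\kappa)\|\Delta v\|^2$. Part (ii) follows because $\xi\mapsto\psi(\sqrt\xi)$ has derivative at most $1/2$, by Lemma 2.2 (ii). In (iii), both $\|\Delta\lambda\|\le\|b\|/a$ and $\|\log(v'/v)\|\le\|\Delta v\|/a$ are at most $1/2$. □

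**Lemma 5.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $M$ be a $P_*(\kappa)$ matrix, $w\ge1$, $a=w^{-r}$ and $H=w^2e^w/(ra^2)$. Suppose that $v,v'\ge a\mathbf e$, $v/2\le v'\le2v$, and*
$$\nabla\Psi(v')^T\Delta v\le-C_1H\omega^2\|\Delta v\|^2.\tag{9}$$
*Then $[z,z']$ can be cut into $O\big(\frac wr\log(2+\omega\|\Delta v\|/a)\big)$ certified steps.*

*Proof.* All constants in this proof are absolute. Let $g(\xi)=\psi'(\xi)/\xi$. For $\xi\ge ae^{-r/w}$ we have $\xi^{-1/r}\le w+2$, so Lemma 2.2 gives
$$\phi''(\log\xi)=O(H\xi^2),\qquad|g(\xi)|=O(H),\qquad|\xi g'(\xi)|=|\xi^{-2}\phi''(\log\xi)-2g(\xi)|=O(H).\tag{10}$$
Write $\bar v=\bar v(t)$. We have $|\Delta v_i|\le\bar v_i$ and $0\le v_i(t)-\bar v_i\le b_i^2/\bar v_i$. Hence $|g(v_i(t))-g(\bar v_i)|=O(Hb_i^2/\bar v_i^2)$, and
$$\begin{aligned}\frac d{dt}\Psi(v(t))&=\sum_ig(v_i(t))\big(\bar v_i\Delta v_i+(\tfrac12-t)b_i^2\big)\\&\le\nabla\Psi(\bar v)^T\Delta v+O(H\|b\|^2)\le\nabla\Psi(v')^T\Delta v+O(H\|b\|^2),\end{aligned}\tag{11}$$
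where the last inequality uses the convexity of $\Psi$.

Put $\chi(t)=t(1-t)+a^2/(a^2+\|b\|^2)$. From $v_iv_i'\le2\bar v_i^2$ and $a\le\bar v_i$ we get
$$\chi(t)(v_iv_i'+b_i^2)\le4v_i(t)^2.$$
Differentiation gives $\dot\lambda_i(t)=v_iv_i'\sinh(\Delta\lambda_i)/v_i(t)^2$, and the square of the numerator is $b_i^2(v_iv_i'+b_i^2/4)$. Therefore
$$v_i(t)^2\dot\lambda_i^2\le\frac{4b_i^2}\chi,\qquad|\dot\lambda_i|\le\frac4\chi,\qquad\Big|\frac{d}{dt}\log v_i(t)\Big|\le1+\frac2\chi\le\frac4\chi.\tag{12}$$

Cut $[0,1]$ into intervals on each of which $\int dt/\chi\le r/(4w)$. Since $\int_0^1dt/\chi=O(\log(2+\|b\|/a))$, the stated number of intervals suffices. On such an interval $[t_0,t_1]$, each $\lambda_i$ and $\log v_i$ varies by at most $r/w$. By (3), (10), (12) and the Cauchy–Schwarz inequality, the value of $\widehat\Psi$ for this step exceeds $\Psi(v(t_1))$ by at most
$$O(H)\sum_i\Big(\int_{t_0}^{t_1}v_i(t)|\dot\lambda_i|\,dt\Big)^2\le O(H\|b\|^2)\Big(\int_{t_0}^{t_1}\frac{dt}{\sqrt\chi}\Big)^2\le O(H\|b\|^2)(t_1-t_0).$$
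For large $C_1$, (9), (11) and Lemma 5.1 (i) show that this is at most $\Psi(v(t_0))-\Psi(v(t_1))$. So the step is certified. □

**Theorem 5.3.** *Let a strictly feasible $P_*(\kappa)$ LCP with $n\ge2$ be given. Every outer iteration can be completed with*

*(i) $O(\ell/\sqrt n)$ confined steps;*

*(ii) $O(\ell)$ short steps;*

*(iii) $O(r^{-2}(\ell^2/n)\log^3n)$ certified steps;*

*(iv) $O(r^{-2}(\ell+\ell^2/n+\omega^2\log^2n))$ steps that are both short and certified.*

*Proof.* Let $v^0$ be the vector after the update. Each construction stops as soon as $\Psi\le n$.

A *contraction* with ratio $\sigma\le1/2$ is the move $v'=v+\sigma(\mathbf e-v)$. By convexity $\Psi(v')\le(1-\sigma)\Psi(v)$, so $O(1/\sigma)$ contractions suffice. We reduce the last ratio so as to end at $\Psi=n$. By (4), $\|v-\mathbf e\|\le\|v\|_{1+p}+\sqrt n\le3Gn^{1/(1+p)}$, so a contraction has
$$\omega\|\Delta v\|\le3G\sigma\ell.\tag{13}$$

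For (i), use contractions with $\sigma=\sqrt n/(3G\ell)$. By Lemma 5.1 (ii), $\Psi\le\Psi(v^0)+n/8\le\Gamma n$ on every segment.

For (ii), we first raise the small components. For $j=\dots,2,1,0$, move $v$ linearly from $\max\{v^0,2^{-j-1}\mathbf e\}$ to $\max\{v^0,2^{-j}\mathbf e\}$. By (4), the number $k_j$ of moving components is at most $2^{-j}Gn$. Each moves by at most $a=2^{-j-1}$, and $\Psi$ does not increase. By Lemma 5.1 (iii), $\lceil2\omega\sqrt{k_j}\,\rceil\le3\omega\sqrt{k_j}$ short steps suffice, so the total is $O(\omega\sqrt n)$. Now $v\ge\mathbf e$, and contractions with $\sigma=1/(6G\ell)$ are short.

For (iii) and (iv) we again use two phases.

*First phase.* We move through the vectors $\max\{v^0,w^{-r}\mathbf e\}$ as $w$ decreases to $2$. For an integer $j\ge2$, let $n_j$ count the components with $v_i^0<j^{-r}$. Lemma 2.2 (i) gives $n_j\le Gne^{1-j}/r$, so only $j=O(\log(n/r))$ matter.

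Lower $w$ from $j+1$ to $j$ in equal decrements $\eta\le1$. One move raises the level from $a=w^{-r}$ to $a'=(w-\eta)^{-r}$, where $a'-a\le2ar\eta/w\le a$. All moving components end at $a'$, and Lemma 2.2 (ii) gives
$$-\psi'(a')\ge\frac{(w-\eta)e^{w-\eta-1}}{2a'}\ge\frac{we^w}{60a}.$$
Hence
$$\nabla\Psi(v')^T\Delta v\le-\frac{we^w}{60a}\|\Delta v\|_1,\qquad H\|\Delta v\|^2\le2\eta\frac{we^w}{a}\|\Delta v\|_1,\qquad\frac{\|\Delta v\|}{a}\le\eta\sqrt{n_j}.$$
So (9) holds if $\eta\le1/(120C_1\omega^2)$.

For (iii) we use $O(\omega^2)$ moves for each $j$. By Lemma 5.2 each move takes $O(jr^{-1}\log n)$ certified steps. The total is $O(r^{-2}\omega^2\log^3n)$, and $\omega^2\le\ell^2/n$.

For (iv) we also require $\omega\eta\sqrt{n_j}\le1/2$. Then each move is short and takes $O(j/r)$ certified steps. These are short too, because $\log x_i$ and $\log s_i$ are monotone on a segment. The total is
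$$O\Big(\sum_j\frac jr\big(\omega^2+\omega\sqrt{n_j}\big)\Big)=O\big(r^{-2}(\omega^2\log^2n+\omega\sqrt n)\big).$$

*Second phase.* Now $v\ge2^{-r}\mathbf e$. We use contractions and apply Lemma 5.2 with $w=2$, so $H=O(1/r)$. We have $v/2\le v'\le2v$, and convexity gives
$$\nabla\Psi(v')^T\Delta v=\frac\sigma{1-\sigma}\nabla\Psi(v')^T(\mathbf e-v')\le-\sigma\Psi(v')\le-\sigma n.$$
By (13), condition (9) holds for $\sigma\le crn/\ell^2$ with a small constant $c$.

For (iii), take $\sigma=crn/\ell^2$. Then $\omega\|\Delta v\|=O(\sqrt n)$, so each contraction takes $O(r^{-1}\log n)$ steps. For (iv), take $\sigma=\min\{crn/\ell^2,1/(12G\ell)\}$. Then each contraction is short and takes $O(1/r)$ steps. Adding the two phases proves the theorem. □

*Remark 2.* If the run starts at a center, these constructions end every outer iteration with $v=t\mathbf e$, $t\ge1$. No first phase is needed, and $\ell$ may be replaced by $\omega\sqrt n$ in (13). So the first two bounds of Theorem 4.2 are sharp, and the third is sharp up to a factor $O(r^{-2}\log n)$. For $p<1$ this also shows that the off-center start in Theorem 4.1 is essential. Such a start is permitted in [4].

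*Remark 3.* For $p=0$, Theorem 4.11 of [4] shows that each default step lowers $\Psi$ by $\Omega(r/(1+\kappa))$, which gives $O((1+\kappa)n/r)$ steps per update. Theorem 4.1 (iii) gives $\Omega((1+\kappa)n)$. So for fixed $r$ and $\kappa\le2^{n/4}$, the worst-case cost of an update in [4] is optimal up to a constant among all methods with certified steps.

*Remark 4.* The lower bounds concern these classes of methods and not the difficulty of (1). Folding problems are triangular, so they can be solved by substitution or made monotone by a row scaling ([6]), which changes $\Psi$. For $\kappa=0$ they are monotone LCPs, and we make no claim for LO. Theorem 5.3 does not bound the work of computing its steps.
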